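# Random Projections from Dimension-Free Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Functions that survive a random projection of their inputs can be given error bounds that do not depend on the input dimension. We prove the converse for every rotation-invariant class of bounded measurable functions, assuming no continuity, margin or parametric form. If the class has worst-case Rademacher complexity $\mathcal R_k$ on $k$ examples, then each of its functions can be evaluated from $k$ Gaussian projections of the input and its norm, with sub-Gaussian error of order $\mathcal R_k$. This is a Johnson–Lindenstrauss lemma for arbitrary functions, in which sample complexity takes the place of $\epsilon^{-2}$. It rests on a structure theorem: up to a uniform error of order $\mathcal R_k$, each function depends only on the norm and on a $k$-dimensional subspace, and has a margin proportional to the distance from that subspace. Conversely, this structure and uniform convergence in each fixed dimension imply a dimension-free bound. Together these results characterise the rotation-invariant classes that admit distribution-free, dimension-free uniform error bounds.

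## Introduction

Some function classes can be learned from a number of examples that does not grow with the input dimension. Large-margin classifiers, kernel machines and norm-constrained networks are familiar cases. Kabán (2019) proposed one principle behind such guarantees. If the loss changes little when the inputs are randomly projected to $k$ dimensions, then the class generalises about as well as a $k$-dimensional one. Margins, norm constraints and Gaussian width all emerge from this principle, and that paper ends by asking which other geometric structures are benign.

The principle is a sufficient condition. So are the margin condition of Arriaga and Vempala (2006) and the conditions found in later work (Kabán and Durrant 2020; Reeve and Kabán 2021; Kabán and Reeve 2024), although some of the resulting bounds are tight for particular families of problems. Here we ask whether the principle can miss anything. Can a class generalise in every dimension for a reason that random projections do not see?

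For distribution-free uniform bounds, we show that it cannot. A Gaussian projection does not distinguish a class from its rotated copies, so the question concerns classes closed under rotations. For all such classes we prove that one training example is worth at most a constant number of random projections. We also show that there is just one benign structure, namely a margin measured relative to the distance from a low-dimensional subspace.

The closest earlier results in this direction are lower bounds for rotation-equivariant learners. These treat particular targets (Ng 2004; Li, Zhang, and Arora 2021), or gradient descent under fixed symmetric distributions (Abbe and Boix-Adserà 2022). We know of no earlier result that derives compressibility from a generalisation bound alone. The difficulty is that such a bound gives no Lipschitz constant through which to apply distance preservation, and the functions may be discontinuous. We derive the regularity we need from the bound itself. We present the general theorems first and then turn to specific models.

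## Framework

### Notations and Problem Setup

The input domain $\mathcal X_d\subseteq\mathbb R^d$ is a Borel union of spheres centred at the origin, such as the unit sphere, a ball, or all of $\mathbb R^d$. Targets lie in $\mathcal Y\subseteq\mathbb R$. We study a class $\mathcal G_d$ of Borel functions $g:\mathcal X_d\times\mathcal Y\to[0,1]$, typically of the form $g(x,y)=\ell(h(x),y)$. Throughout, $\mathcal G_d$ is *rotation-invariant*: with $g$, it contains $(x,y)\mapsto g(Ux,y)$ for every orthogonal $U$. Its restriction to inputs in a $k$-dimensional subspace is $\mathcal G_{d|k}$, with $\mathcal G_{d|k}=\mathcal G_d$ if $k\ge d$.

With i.i.d. uniform signs $\sigma_i$, the worst-case Rademacher complexity of a class $\mathcal G$ is
$$
\mathcal R_n(\mathcal G)=\sup_{(x_i,y_i)_{i\le n}}E_\sigma\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_i g(x_i,y_i).
$$
We abbreviate $\mathcal R_n=\mathcal R_n(\mathcal G_d)$. A sequence $(\mathcal G_d)_{d\ge1}$ is *dimension-free* if $\sup_d\mathcal R_N(\mathcal G_d)\to0$ as $N\to\infty$. By standard results, this is equivalent to uniform convergence at a rate independent of the distribution and of $d$ (Alon et al. 1997; Bartlett and Mendelson 2002).

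We write $\|\cdot\|$ for the Euclidean and operator norms, $P_V$ for the orthogonal projector onto $V$, $[v_i]$ for the matrix with columns $v_i$, and $\mathrm{Gram}(v_i)=[v_i]^T[v_i]$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Remark 1.** *(i) If $m\le n$, then $\mathcal R_n\le\mathcal R_m\le2\sqrt{n/m}\,\mathcal R_n$.*

*(ii) If $\|x\|=\|x'\|$, then $|g(x,y)-g(x',y)|\le2\mathcal R_1\le4\sqrt n\,\mathcal R_n$.*

*(iii) The Rademacher average of a union of $m$ subsets of $[0,1]^N$ exceeds the largest of their averages by at most $\sqrt{2\log(m)/N}$.*

For (i), recall that $\mathcal R_n$ is non-increasing and $n\mathcal R_n$ is non-decreasing. Repeat each of $m$ points $t=\lfloor n/m\rfloor$ times. The inequalities of Jensen and Khintchine then give $n\mathcal R_n\ge\sqrt{t/2}\,m\mathcal R_m$. Part (ii) follows from invariance, and (iii) from the bounded differences inequality.

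### Definitions of Concepts

Let $R\in\mathbb R^{k\times d}$, $k\le d$, have i.i.d. standard Gaussian entries. The compressed form of an input $x$ is $(Rx,\|x\|)$. The norm must be kept, since the single function $\mathbb 1(\|x\|\le1)$ has zero Rademacher complexity and cannot be evaluated from $Rx$ alone.

Let $\mathcal L_k$ be the set of $d\times k$ matrices of rank $k$ and condition number at most 2. Each $L\in\mathcal L_k$ defines a reconstruction
$$
\hat x=\|x\|\,\frac{LRx}{\|LRx\|},
$$
with $\hat x=0$ if $x=0$. The auxiliary class $\mathcal A_{d,k}$ consists of the functions $(Rx,\|x\|,y)\mapsto g(\hat x,y)$, for $g\in\mathcal G_d$ and $L\in\mathcal L_k$. By the polar decomposition of $L$, it amounts to $\mathcal G_{d|k}$ combined with a well-conditioned $k\times k$ Mahalanobis map.

**Definition 2.** *The worst-case data-complexity of $\mathcal G_d$ is*
$$
\mathcal C_k(\mathcal G_d)=\sup_{g\in\mathcal G_d}\ \inf_{L(\cdot)}\ \sup_{x,y}\ E_R|g(\hat x,y)-g(x,y)|,
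$$
*where the infimum is over measurable maps $R\mapsto L(R)\in\mathcal L_k$.*

With auxiliary class $\mathcal A_{d,k}$, and with $\|x\|$ counted as part of the label, this dominates the data-complexity of Kabán (2019) for every distribution and sample size. The generic bound of that paper has the worst-case form
$$
\mathcal R_N(\mathcal G_d)\le\mathcal C_k(\mathcal G_d)+\mathcal R_N(\mathcal A_{d,k}).\tag{1}
$$
To obtain it, replace $g(x,y)$ by $E_R\,g(\hat x,y)$ and apply Jensen's inequality.

**Remark 3.** *Neither term on the right of (1) changes when an arbitrary class is replaced by its closure under rotations. Assuming invariance therefore excludes no class for which (1) is useful.*

For a subspace $V$, let $\pi_V(x)=(P_Vx,\mathrm{dist}(x,V))$. This map is 1-Lipschitz.

**Definition 4.** *A function $g$ is $(r,\gamma,\epsilon)$-benign if there is a subspace $V$ with $\dim V\le r$ such that, for all $y$ and all $x,x'\in\mathcal X_d$ of equal norm,*
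$$
\|\pi_V(x)-\pi_V(x')\|\le\gamma\,\mathrm{dist}(x,V)\quad\Longrightarrow\quad|g(x,y)-g(x',y)|\le\epsilon .
$$

Up to error $\epsilon$, such a function depends on the input only through $r$ linear features and the norm. Far from $V$ it has an ordinary margin of order $\gamma$. It may vary ever faster near $V$, and on $V$ itself it is unconstrained.

## Generic Bounds

The first theorem says that a generalisation bound forces benign geometry.

**Theorem 5.** *For all $d$ and $n$, every $g\in\mathcal G_d$ is $(n,\ n^{-1/2},\ C\mathcal R_n)$-benign.*

The second is the converse of (1).

**Theorem 6.** *For every $k\le d$ and $g\in\mathcal G_d$ there is a measurable map $R\mapsto L(R)\in\mathcal L_k$ with the following property. For every $(x,y)$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $R$,*
$$
|g(\hat x,y)-g(x,y)|\le C\,\mathcal R_k\sqrt{\log(3/\delta)} .
$$
*In particular, $\mathcal C_k(\mathcal G_d)\le C\,\mathcal R_k(\mathcal G_d)$.*

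One map $L(\cdot)$ serves all inputs, so it does not depend on the data distribution. The plain back-projection $L=R^T$ would not do, as it already fails for the indicator of a line. Both theorems apply to any single Borel function $g$, by taking $\mathcal G_d$ to be the set of its rotations.

The third theorem shows that the structure in Theorem 5 is all that is needed to remove the dimension.

**Theorem 7.** *Suppose every $g\in\mathcal G_d$ is $(r,\gamma,\epsilon)$-benign, with $0<\gamma\le1$. Let $k=\lceil34(r+1)^5/\gamma^2\rceil$. Then, for all $N$,*
$$
\mathcal R_N(\mathcal G_d)\le\epsilon+\mathcal R_N(\mathcal G_{d|k})+\sqrt{\frac{2k\log(N+1)}N}.
$$

**Corollary 8.** *A sequence $(\mathcal G_d)$ is dimension-free if and only if both of the following hold.*

*(B) For every $\epsilon>0$ there are $r$ and $\gamma>0$, independent of $d$, such that every $g\in\mathcal G_d$ is $(r,\gamma,\epsilon)$-benign.*

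*(F) For every fixed $k$, $\sup_d\mathcal R_N(\mathcal G_{d|k})\to0$ as $N\to\infty$.*

*If $\sup_{d\ge k}\mathcal R_N(\mathcal A_{d,k})\to0$ for every fixed $k$, then being dimension-free is equivalent to (B) alone, and also to $\sup_{d\ge k}\mathcal C_k(\mathcal G_d)\to0$ as $k\to\infty$.*

Condition (F) asks only for a classical, dimension-dependent bound. Condition (B) is exactly what is required to make that bound dimension-free.

*Proof of Corollary 8.* Theorem 5 gives the necessity of (B), that of (F) is immediate, and Theorem 7 gives sufficiency. The assumption on $\mathcal A_{d,k}$ implies (F), because $\mathcal L_k$ contains the isometries. The last equivalence follows from Theorem 6 and (1), with (F) covering the finitely many $d<k$. $\square$

### From the Sphere to the Ball

Fix $g\in\mathcal G_d$. The input $x=0$ is trivial in all our statements. We write any other input as a unit vector together with a *tag* $\omega=(s,y)$ that records its norm and label, and we put $g_\omega(x)=g(sx,y)$ for unit $x$. Extend $g_\omega$ to the closed unit ball by
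$$
F_\omega(q)=E_\theta\,g_\omega\big(q+\sqrt{1-\|q\|^2}\,\theta\big),
$$
where $\theta$ is uniform on the unit sphere of $q^\perp$.

Rotations preserve a Gram matrix exactly. The extension lets us replace this equality by an inequality.

**Lemma 9.** *Let $d\ge3n+1$, and let $K$ be an $n\times n$ positive semidefinite matrix with diagonal entries at most 1. For any tags $\omega_1,\dots,\omega_n$,*
$$
E_\sigma\sup_{\mathrm{Gram}(q_i)\preceq K}\frac1n\sum_{i=1}^n\sigma_iF_{\omega_i}(q_i)\le5\mathcal R_n .
$$

*Proof.* Fix $q$ and $\omega$, and put $\rho=\sqrt{1-\|q\|^2}$. For an $n$-dimensional subspace $H\subseteq q^\perp$, let $m(H)$ be the mean of $g_\omega(q+\rho\theta)$ over unit vectors $\theta\in H$.

Suppose that $H_+$ and $H_-$ are two such subspaces and are orthogonal. Consider the sample $q+\rho e_i$, $i\le n$, where the $e_i$ are orthonormal in $q^\perp$. Draw uniformly random orthonormal bases of $H_+$ and $H_-$. For each $\sigma$, some orthogonal map fixes $q$ and sends every $e_i$ to the $i$-th basis vector of $H_{\sigma_i}$. Averaging over the bases and over $\sigma$ gives $\frac12(m(H_+)-m(H_-))\le\mathcal R_n$.

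Since $d-1\ge3n$, any two $n$-dimensional subspaces $H,H'$ of $q^\perp$ are orthogonal to a common third one. Hence $|m(H)-m(H')|\le4\mathcal R_n$. Averaging over a uniformly random $H'$ yields
$$
|m(H)-F_\omega(q)|\le4\mathcal R_n.\tag{2}
$$

Now increase the diagonal entries of $K$ to 1, and fix unit vectors $x_i$ with Gram matrix $K$. Let $\mathrm{Gram}(q_i)\preceq K$. Choose an $n$-dimensional $H$ orthogonal to all $q_i$, and vectors $r_i\in H$ with Gram matrix $K-\mathrm{Gram}(q_i)$. For every orthogonal map $O$ of $H$, the vectors $q_i+Or_i$ have Gram matrix $K$. They therefore equal $Ux_i$ for some orthogonal $U$. Averaging over Haar-distributed $O$ and using (2), we get
$$
\frac1n\sum_i\sigma_iF_{\omega_i}(q_i)\le\sup_U\frac1n\sum_i\sigma_ig_{\omega_i}(Ux_i)+4\mathcal R_n .
$$
Take the supremum over $(q_i)$ and the expectation over $\sigma$. $\square$

At a point $q$ of the open ball, with $\rho^2=1-\|q\|^2$, we measure a displacement $u$ by the vector
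$$
\tilde u=\big(u/\rho,\ \langle q,u\rangle/\rho^2\big)\in\mathbb R^{d+1}.
$$

**Lemma 10.** *Let $d\ge3n+1$, and let $q_i,u_i\in\mathbb R^d$ and tags $\omega_i$ be given for $i\le n$. Assume one of the following.*

*(i) There are $\rho_i>0$ with $\rho_i^2\le1-\|q_i\|^2$ such that $Q=[q_i/\rho_i]$ and $Y=[u_i/\rho_i]$ satisfy $2\|Q^TY\|+\|Y\|^2\le1$.*

*(ii) All $q_i$ equal one point $q$ of the open ball, and $\|[\tilde u_i]\|\le1/2$.*

*Then all $q_i+u_i$ lie in the unit ball, and $|F_{\omega_i}(q_i+u_i)-F_{\omega_i}(q_i)|\le10\mathcal R_n$ for at least one $i$.*

*Proof.* We find a matrix $K$, with diagonal at most 1, that dominates $\mathrm{Gram}(q_i+D_{ii}u_i)$ for every diagonal 0-1 matrix $D$.

In case (i), let $\Delta=\mathrm{diag}(\rho_i)$ and $K=\mathrm{Gram}(q_i)+\Delta^2$. The displacements change the Gram matrix by
$$
\Delta\big(Q^TYD+DY^TQ+DY^TYD\big)\Delta\preceq\Delta^2 .
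$$

In case (ii), let $K=\|q\|^2\mathbf 1\mathbf 1^T+\frac{\rho^2}2(\mathbf 1\mathbf 1^T+I)$. For $a\in\mathbb R^n$, put $s=\sum_ia_i$ and $w=\sum_ia_iD_{ii}u_i$. Then $\|\tilde w\|\le\|a\|/2$, and $2s\langle q,w\rangle\le\rho^2s^2/2+2\langle q,w\rangle^2/\rho^2$. Hence
$$
\|sq+w\|^2\le s^2\|q\|^2+\tfrac12\rho^2s^2+2\rho^2\|\tilde w\|^2\le a^TKa .
$$

In either case, given $\sigma$, choose each $D_{ii}$ to maximise $\sigma_iF_{\omega_i}(q_i+D_{ii}u_i)$. Lemma 9 then gives $\frac1{2n}\sum_i|F_{\omega_i}(q_i+u_i)-F_{\omega_i}(q_i)|\le5\mathcal R_n$. $\square$

Taking $n$ equal displacements and tags in (ii) gives an approximate continuity that we did not assume:
$$
\|\tilde u\|\le\frac1{2\sqrt n}\quad\Longrightarrow\quad|F_\omega(q+u)-F_\omega(q)|\le10\mathcal R_n.\tag{3}
$$

To apply Lemma 10 to random displacements without losing a logarithm, we use the upper barrier argument of Batson, Spielman, and Srivastava (2012).

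**Lemma 11.** *Let $\zeta$ be a random vector with $E\zeta\zeta^T\preceq\lambda I$ and $E\|\zeta\|^2\le\beta$. Any event of probability one contains $n$ outcomes, possibly repeated, whose values satisfy $\|[\zeta_i]\|^2\le3(\beta+n\lambda)$.*

*Proof.* Assume $\Sigma=E\zeta\zeta^T\ne0$. Put $b_j=3(\beta+j\lambda)$ and $S_j=\sum_{i\le j}\zeta_i\zeta_i^T$. We maintain $S_j\prec b_jI$ and $\Phi_j:=\mathrm{tr}((b_jI-S_j)^{-1}\Sigma)\le1/3$. Both hold for $j=0$.

Let $B=(b_{j+1}I-S_j)^{-1}$ and $\tau=3\lambda\,\mathrm{tr}(B^2\Sigma)>0$. The resolvent identity gives $\mathrm{tr}(B\Sigma)\le\Phi_j-\tau$. The variable $\zeta^TB\zeta+\zeta^TB\Sigma B\zeta/\tau$ has mean at most $2/3$, so we may choose $\zeta_{j+1}$ to make it less than 1. Then $S_{j+1}\prec b_{j+1}I$, and the Sherman–Morrison formula gives
$$
\Phi_{j+1}=\mathrm{tr}(B\Sigma)+\frac{\zeta_{j+1}^TB\Sigma B\zeta_{j+1}}{1-\zeta_{j+1}^TB\zeta_{j+1}}\le\Phi_j .\qquad\square
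$$

### Finding the Subspace

We seek a low-rank contraction $W$ such that $F_\omega(Wp)$ is close to $F_\omega(p)$ everywhere. We first show that the points where a given $W$ fails cannot be well spread. A fixed point argument then shows that, if every low-rank $W$ failed somewhere, one of them would fail on a well-spread set.

**Lemma 12.** *Let $d\ge3n+1$, $0\preceq W\preceq I$, $A=I-W$ and $\alpha=10^{-4}$. Let $(p,\omega)$ be a finitely supported random tagged point of the ball, with $Ap\ne0$. Suppose $z=A^{1/2}p/\|A^{1/2}p\|$ satisfies $Ezz^T\preceq(\alpha/n)I$. Then $|F_\omega(Wp)-F_\omega(p)|\le30\mathcal R_n$ at some point of the support.*

*Proof.* Let $S$ be an independent sample of $n$ copies of $(p,\omega)$. Let $\Pi_S$ project onto the span of the corresponding vectors $z$, and define
$$
W_S=W+A^{1/2}\Pi_SA^{1/2}.
$$
Then $0\preceq W_S\preceq I$, and $W_S$ fixes every point of $S$.

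A contraction can only decrease a Gram matrix. So by Lemma 9 and the contraction inequality for Rademacher averages, the functions $(p,\omega)\mapsto|F_\omega(Tp)-F_\omega(p)|$, $\|T\|\le1$, have Rademacher complexity at most $5\mathcal R_n$. For $T=W_S$ the empirical mean on $S$ is zero. Symmetrisation therefore gives $E|F_\omega(W_Sp)-F_\omega(p)|\le10\mathcal R_n$. Hence, with probability at least $1/2$ over $(S,p,\omega)$,
$$
|F_\omega(W_Sp)-F_\omega(p)|\le20\mathcal R_n.\tag{4}
$$

Put $v=\Pi_Sz$. Since $E[vv^T\mid S]\preceq(\alpha/n)\Pi_S$, we have $Evv^T\preceq(\alpha/n)I$ and $E\|v\|^2\le\alpha$. Conditionally on (4), the stacked vector $\zeta=(\sqrt\alpha\,z,v)$ satisfies the assumptions of Lemma 11 with $\lambda=4\alpha/n$ and $\beta=4\alpha$. We obtain $n$ outcomes $(S_i,p_i,\omega_i)$, all satisfying (4), with
$$
\|[z_i]\|^2\le24,\qquad\|[v_i]\|^2\le24\alpha .
$$

Set $q_i=Wp_i$, $\rho_i=\|A^{1/2}p_i\|$ and $u_i=(W_{S_i}-W)p_i=\rho_iA^{1/2}v_i$. Since $A\preceq I-W^2$, we have $\rho_i^2\le1-\|q_i\|^2$. As $W$ and $A$ commute, the matrices in Lemma 10(i) satisfy
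$$
Y=A^{1/2}[v_i],\qquad Q^TY=[z_i]^TW[v_i].
$$
Thus $2\|Q^TY\|+\|Y\|^2\le48\sqrt\alpha+24\alpha<1$. Lemma 10 gives an $i$ with $|F_{\omega_i}(W_{S_i}p_i)-F_{\omega_i}(Wp_i)|\le10\mathcal R_n$. Combine this with (4). $\square$

The fixed point equation in the next proof is a regularised relative of the isotropic positions of Lewis (1978) and Forster (2002). Here the point set also varies with the matrix.

**Lemma 13.** *Let $d\ge3n+1$. There is a subspace $V$ with $\dim V\le4\cdot10^4n$ such that $|F_\omega(P_Vp)-F_\omega(p)|\le80\mathcal R_n$ for all tags $\omega$ and all $\|p\|\le1$.*

*Proof.* Let $\kappa=2n/\alpha$, and consider the compact convex set
$$
\mathcal M=\{M:0\preceq M\preceq I,\ \mathrm{tr}\,M\le\kappa\}.
$$
Let $W(M)$ be the positive part of $2M-I$, and let $A(M)=I-W(M)$. Both are continuous in $M$, and
$$
\mathrm{rank}\,W(M)\le2\kappa,\qquad I-M\preceq A(M)\preceq2(I-M).
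$$
We claim that some $M\in\mathcal M$ satisfies
$$
|F_\omega(W(M)p)-F_\omega(p)|\le40\mathcal R_n\quad\text{for all }(p,\omega).\tag{5}
$$

Suppose not. Then each $M$ has a violating pair $(p,\omega)$. Necessarily $W(M)p\ne p$, so $p^TA(M)p>0$ and $\|W(M)p\|<1$. By (3), every $M'$ in some neighbourhood of $M$ in $\mathcal M$ satisfies
$$
p^TA(M')p>0,\qquad|F_\omega(W(M')p)-F_\omega(p)|>30\mathcal R_n.\tag{6}
$$
Cover $\mathcal M$ by finitely many such neighbourhoods, with pairs $(p_j,\omega_j)$. Take a continuous partition of unity $(\phi_j)$ whose closed supports lie inside them. Define the continuous maps
$$
\Gamma(M)=\sum_j\phi_j(M)\frac{p_jp_j^T}{p_j^TA(M)p_j},\qquad T(M)=I-(I+\kappa\Gamma(M))^{-1}.
$$
The map $M\mapsto\min\{1,\kappa/\mathrm{tr}\,T(M)\}\,T(M)$ sends $\mathcal M$ continuously into itself. By Brouwer's theorem it has a fixed point $M$.

At this point $M$, $A$, $T$ and $\Gamma$ commute, and $A\succeq I-M\succeq I-T$. Also $\mathrm{tr}(A\Gamma)=\sum_j\phi_j(M)=1$ and $\kappa(I-T)\Gamma=T$. Therefore $\mathrm{tr}\,T\le\kappa$, and so $M=T$. It follows that
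$$
A^{1/2}\Gamma A^{1/2}=A\Gamma\preceq2(I-T)\Gamma=\frac2\kappa T\preceq\frac\alpha nI .
$$
Draw $(p_j,\omega_j)$ with probability $\phi_j(M)$. The left-hand side above is then $Ezz^T$ in the notation of Lemma 12. That lemma contradicts (6), which proves the claim.

Let $V$ be the range of $W=W(M)$ for an $M$ satisfying (5). Since $WP_Vp=Wp$, applying (5) to $p$ and to $P_Vp$ completes the proof. $\square$

*Proof of Theorem 5.* If $d\le n$, take $V=\mathbb R^d$. Otherwise let $m=\lfloor n/(4\cdot10^4)\rfloor$. If $m=0$, take $V=\{0\}$ and use Remark 1(ii). If $m\ge1$, take $V$ from Lemma 13 with $m$ in place of $n$.

Let $x,x'$ be unit vectors with $\pi_V(x)=(q,\rho)$ and $\pi_V(x')=(q+u,\rho')$. Suppose $\|u\|^2+(\rho-\rho')^2\le\rho^2/n$. If $\rho=0$, then $x=x'$. Otherwise the identity
$$
2\langle q,u\rangle=2\rho(\rho-\rho')-(\rho-\rho')^2-\|u\|^2
$$
gives $\|\tilde u\|\le2/\sqrt n\le1/(2\sqrt m)$. By Lemma 13 and (3), $|g_\omega(x)-g_\omega(x')|\le170\mathcal R_m$. This is at most $C\mathcal R_n$ by Remark 1(i). $\square$

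### Reconstruction from a Random Projection

We recover $P_Vx$ by least squares in the projected space, as in the sketch-and-solve method of Sarlós (2006). The error is typically far larger than the margin in Theorem 5, so that margin alone does not suffice. The error is spread over many directions, however, and Lemma 10(ii) exploits this.

*Proof of Theorem 6.* Let $c_1\le1/128$ be a small absolute constant. Put $n=\lfloor c_1k/(4\cdot10^4)\rfloor$ and $t=\log(3/\delta)>1$. If $n=0$ or $t>c_1k$, the claimed bound holds for every $L$ by Remark 1(ii). So assume neither is the case. Take $V$ from Lemma 13, so that $r=\dim V\le c_1k$.

*The map $L$.* Let $\mathcal E$ be the event that all singular values of the restriction $R|_V$ lie in $[\frac34\sqrt k,\frac54\sqrt k]$. The singular values of a $k\times r$ standard Gaussian matrix lie within $\sqrt r+s$ of $\sqrt k$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek 2001). Hence $\Pr(\mathcal E^c)\le2e^{-k/128}\le2e^{-t}$.

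On $\mathcal E$, let $L$ invert $R|_V$ on $RV$. On $(RV)^\perp$, let it be a multiple of an isometry into $V^\perp$, scaled so that $\|L\|_{Fro}=1$. All singular values of $L$ then lie in $[\frac45k^{-1/2},\frac43k^{-1/2}]$, so $L\in\mathcal L_k$. Off $\mathcal E$, let $L$ be a fixed isometry. We choose $L$ as a measurable function of $R|_V$ alone. It does not depend on $x$, $y$ or $\delta$. From now on we condition on a value of $R|_V$ in $\mathcal E$.

*The displacement.* Write the unit input as $x=q+\rho\theta$, with $q\in V$ and unit $\theta\perp V$, and let $\omega$ be its tag. If $\rho=0$ then $\hat x=x$, so let $\rho>0$. The vector $\xi=R\theta$ is standard Gaussian and independent of $R|_V$, and $LRx=q+\rho L\xi$. Put
$$
a=P_VL\xi,\qquad\nu=\|LRx\|,\qquad b=\|L\xi\|^2-1,\qquad\eta=2|\langle q,a\rangle|+3\big|\|L\xi\|-1\big| .
$$
Then $P_V\hat x=q+u$, where $u=(\rho a-(\nu-1)q)/\nu$. We also have $\nu^2-1=2\rho\langle q,a\rangle+\rho^2b$, from which
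$$
\nu\langle q,u\rangle=\tfrac12(\nu-1)^2-\tfrac12\rho^2b+\rho^2(\nu-1).
$$
If $\eta\le1/2$, then $|b|\le3|\|L\xi\|-1|\le\eta$ and $|\nu-1|\le|\nu^2-1|\le\rho\eta$. In that case
$$
\nu\ge\tfrac12,\qquad\|\tilde u-(a/\nu,0)\|\le5\eta.\tag{7}
$$

*The tail bound.* Let $m=\lfloor c_1k/t\rfloor\ge1$. Let $\mathcal B$ be the event that $|F_\omega(q+u)-F_\omega(q)|>10\mathcal R_m$, and suppose that $\Pr(\mathcal B)>e^{-t}$.

Consider the variables $\eta$, $\|a\|-\|P_VL\|_{Fro}$, and $\langle w,a\rangle$ for unit $w$. By Gaussian concentration (Vershynin 2018), each such variable $X$ satisfies $Ee^{kX^2/C}\le2$. Jensen's inequality then gives
$$
E[X^2\mid\mathcal B]\le\frac Ck\log\frac2{\Pr(\mathcal B)}\le\frac{2Ct}k .
$$
Moreover $\|P_VL\|_{Fro}^2\le2r/k$. So, conditionally on $\mathcal B$, the vector $\zeta=(a,\eta)$ satisfies the assumptions of Lemma 11 with $\lambda=Ct/k$ and $\beta=C(r+t)/k$.

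We obtain $m$ outcomes in $\mathcal B$ with $\|[\zeta_i]\|^2\le Cc_1$. Choose $c_1$ so that this is at most $14^{-2}$. Then every $\eta_i\le1/2$, and (7) gives
$$
\|[\tilde u_i]\|\le2\|[a_i]\|+5\Big(\sum_i\eta_i^2\Big)^{1/2}\le\frac12 .
$$
By Lemma 10(ii), one of these outcomes lies outside $\mathcal B$. This contradiction shows that $\Pr(\mathcal B)\le e^{-t}$.

Finally, apply Lemma 13 at $x$ and at $\hat x$. With probability at least $1-3e^{-t}=1-\delta$,
$$
|g_\omega(\hat x)-g_\omega(x)|\le160\mathcal R_n+10\mathcal R_m\le C\sqrt t\,\mathcal R_k,
$$
where the last step uses Remark 1(i). Integrating the tail gives the bound on $\mathcal C_k(\mathcal G_d)$. $\square$

### Sufficiency of Benign Geometry

The proof of Theorem 7 is a sample compression argument (Littlestone and Warmuth 1986). It projects onto the span of a few examples, as Balcan, Blum, and Vempala (2006) did for linear classifiers. Its first step uses a barycentric spanner (Awerbuch and Kleinberg 2004).

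*Proof of Theorem 7.* We may assume $d>k$. Fix a sample of $N$ tagged unit vectors, and a function $g$ with its subspace $V$. For a sample point $x$, write $q=P_Vx$ and $\rho=\mathrm{dist}(x,V)$.

From the sample points lying in $V$, choose a basis of their span $V_0$. Let $V_1=V\cap V_0^\perp$. From the vectors $P_{V_1}x_i/\rho_i$ with $\rho_i>0$, choose a basis of their span that has maximal volume. Let $S_0$ be the set of sample points chosen in these two steps, so $|S_0|\le r$. By Cramer's rule, every sample point satisfies $P_{V_1}x=\rho\sum_ic_iP_{V_1}x_i/\rho_i$ with $|c_i|\le1$, where the sum is over the second basis. Hence
$$
\mathrm{dist}(q,\mathrm{span}\,S_0)\le r\rho.\tag{8}
$$

Let $V^+=V+\mathrm{span}\,S_0$ and $\beta=\gamma/(4(r+1)^2)$. For a set $S$ of sample points, let $P_S$ project onto its span, and write $x^\circ=x-P_Sx$. Start from $S=S_0$, and keep adding any sample point with $\|P_{V^+}x^\circ\|>\beta\|x^\circ\|$. Each addition increases $\mathrm{tr}(P_{V^+}P_S)$ by more than $\beta^2$, and this trace never exceeds $2r$. The process therefore stops with $|S|\le r+2r/\beta^2\le k-r-1$.

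Choose a unit vector $e$ orthogonal to $V$ and $S$. For each sample point define the unit vector $x'=P_Sx+\|x^\circ\|e$. Then $P_Vx'=q+u$ with $u=-P_Vx^\circ$. By (8), $\|x^\circ\|\le(r+1)\rho$. Since $q-P_{S_0}q\in V^+$, the stopping rule gives
$$
\|u\|\le\beta(r+1)\rho,\qquad|\langle q,u\rangle|=|\langle q-P_{S_0}q,x^\circ\rangle|\le\beta r(r+1)\rho^2 .
$$
If $\rho=0$, then $x'=x$. Otherwise $\rho'=\mathrm{dist}(x',V)$ satisfies $|\rho'-\rho|\le(2|\langle q,u\rangle|+\|u\|^2)/\rho$. In both cases $\|\pi_V(x)-\pi_V(x')\|\le\gamma\rho$. So replacing each $x$ by $x'$ changes the values of $g$ by at most $\epsilon$.

The points $x'$ span at most $k$ dimensions, and their Gram matrix depends on $g$ only through $S$. By invariance, the values of $g$ on them are attained by a member of $\mathcal G_{d|k}$ on a configuration that depends only on $S$. There are at most $(N+1)^k$ sets $S$, and Remark 1(iii) completes the proof. $\square$

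## Examples

### Classifiers with the 0-1 Loss

Halfspaces have VC dimension $d$, which is why dimension-free bounds for them need an assumption on the data. Theorem 5 shows that no other shape of decision boundary avoids this.

**Corollary 14.** *Let $\mathcal H_d$ be a rotation-invariant class of Borel functions $\mathcal X_d\to\{0,1\}$ with VC dimension $D\ge1$. Then each $h\in\mathcal H_d$ is a function of $\|x\|$ alone outside some subspace of dimension at most $CD$.*

In particular, if $h$ gives both labels positive surface measure on some sphere, then its rotations have VC dimension $\Omega(d)$. An orthogonally equivariant algorithm that learns $h$ under all distributions also learns all rotations of $h$ (Ng 2004; Li, Zhang, and Arora 2021). Thus the $\Omega(d)$ lower bound that Ng proved for a halfspace holds for every such target.

*Proof of Corollary 14.* We have $\mathcal R_n(\mathcal H_d)\le C\sqrt{D/n}$ (Bartlett and Mendelson 2002). By Theorem 5, $h$ is $(n,n^{-1/2},1/2)$-benign for some $n\le CD$. So on each sphere, $h$ is locally constant outside $V$. If $\dim V\le d-2$, that part of the sphere is connected, and $h$ is constant on it. Otherwise $d\le n+1$, and we take the subspace to be $\mathbb R^d$. $\square$

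The indicators of $D$-dimensional subspaces, with $D<d$, have VC dimension $D$ on the unit sphere. For these, any $V$ that works in Definition 4 with $\epsilon<1$ and $\gamma>0$ must contain the subspace. So the dimension in Theorem 5 has the right order.

### Linear Models and Kernel Machines

Consider the unit ball of the reproducing kernel Hilbert space of a rotation-invariant Borel kernel bounded by 1, composed with a 1-Lipschitz loss. Then $\mathcal R_n\le n^{-1/2}$ (Bartlett and Mendelson 2002). Theorem 6 gives accuracy $\epsilon$ with confidence $1-\delta$ from
$$
k=O\big(\epsilon^{-2}\log(3/\delta)\big)
$$
projections, whatever the smoothness or bandwidth of the kernel.

For the linear kernel this is the rate of Johnson and Lindenstrauss (1984), and no method of reconstruction improves it. Indeed, for a unit vector $w$ and $\epsilon\le1/2$, let $x=\pm\epsilon w+\sqrt{1-\epsilon^2}\,\theta$, with $\theta$ a uniform unit vector orthogonal to $w$. As $d\to\infty$, the law of $Rx$ given $R$ approaches $N(\pm\epsilon Rw,(1-\epsilon^2)I_k)$ in total variation. Any rule then mistakes the sign of $\langle w,x\rangle$ with probability at least $ce^{-Ck\epsilon^2}$. So Theorem 6 is sharp in both $k$ and $\delta$.

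The margin in Theorem 5 also has the right order. On the unit sphere, the ramp functions $\min\{1,\max\{0,\langle w,x\rangle/\gamma_0\}\}$ with $\gamma_0\le1$ have $\mathcal R_n\le1/(\gamma_0\sqrt n)$. Each changes by 1 within distance $\sqrt2\gamma_0$ of any point orthogonal to both $V$ and $w$.

### Nearest Prototype Classifiers

Take two disjoint non-empty sets of prototypes in $\mathbb R^d$, with at most $r$ points in total. Let $d_+(x)$ and $d_-(x)$ be the distances from $x$ to these sets. The relative distance score of Sato and Yamada (1995), written here with unsquared distances, is
$$
h(x)=\frac{d_-(x)-d_+(x)}{d_-(x)+d_+(x)} .
$$

**Corollary 15.** *For fixed $r$ and a fixed $L_\ell$-Lipschitz loss with values in $[0,1]$, these classes are dimension-free on $\mathcal X_d=\mathbb R^d$.*

The nearest neighbour bound of Kabán (2019) allows any number of prototypes, but needs a bounded domain and a margin in absolute units. Here the domain is unbounded and opposite prototypes may be arbitrarily close, so the scores have no common Lipschitz constant.

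*Proof of Corollary 15.* Let $V$ be the span of the prototypes. Each $d_\pm$ is a 1-Lipschitz function of $\pi_V(x)$ and is at least $\mathrm{dist}(x,V)$. The perturbations in Definition 4 therefore multiply it by a factor in $[1-\gamma,1+\gamma]$. Since $h=\tanh(\frac12\log(d_-/d_+))$, the loss is $(r,\gamma,2L_\ell\gamma)$-benign for all $\gamma\le1/2$. This gives (B).

On a $k$-dimensional subspace, each prototype enters through $k+1$ real parameters. The condition $h(x)>t$ is a Boolean combination of $O(r^2)$ polynomial inequalities of bounded degree in these parameters. The pseudo-dimension is thus bounded in terms of $r$ and $k$ (Goldberg and Jerrum 1995), which gives (F). $\square$

### Learning in the Projected Space

In this subsection we assume, as usual, that suprema of empirical processes are measurable and that empirical minimisers exist and can be chosen measurably.

The generic bound of Kabán (2019) permits any auxiliary class $\mathcal G_R$ fixed before the sample is seen. Its two complexity terms are the empirical Rademacher average $E_R\hat{\mathcal R}_N(\mathcal G_R)$ and
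$$
\mathcal C_{2N,k}=E_{\mathcal T_{2N}}\sup_{g\in\mathcal G_d}E_R\inf_{g_R\in\mathcal G_R}\hat E_{\mathcal T_{2N}}|g_R\circ R-g|,
$$
where $\hat E_{\mathcal T_{2N}}$ is the mean over an i.i.d. sample of size $2N$. We again count $\|x\|$ as part of the label.

**Corollary 16.** *Let $k\le\min\{N,d\}$. For every data distribution there is an auxiliary class with $\mathcal C_{2N,k}\le C\mathcal R_k$ and $E\hat{\mathcal R}_N(\mathcal G_R)\le\mathcal R_N$.*

So, as an analytic tool, projection to $k=N$ dimensions recovers the worst-case Rademacher bound of every rotation-invariant class up to a constant factor.

*Proof of Corollary 16.* Let $\mathcal G_R$ consist of the conditional expectations $E[g\mid R,Rx,\|x\|,y]$, for $g\in\mathcal G_d$. The second claim is Jensen's inequality.

For the first, let $x'$ be a conditionally independent copy of $x$ given these variables. The two inputs have the same reconstruction, so Theorem 6 gives $E|g(x,y)-g(x',y)|\le C\mathcal R_k$. By Jensen's inequality,
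$$
\mathcal C_{2N,k}\le E\sup_g\frac1{2N}\sum_{i=1}^{2N}|g(x_i,y_i)-g(x_i',y_i)|,
$$
where the triples $(x_i,x_i',y_i)$ are i.i.d. Symmetrisation and contraction bound this by $C\mathcal R_k+4\mathcal R_{2N}$. $\square$

This auxiliary class depends on the distribution. An algorithm can use $\mathcal A_{d,k}$ instead, which means learning a metric in the projected space, as in Palias and Kabán (2023).

**Corollary 17.** *Suppose $|g(x,y)-g(x',y)|\le\Lambda\|x-x'\|/\|x\|$ for all $g\in\mathcal G_d$ and all non-zero $x,x'$ of equal norm. Let $k\le\min\{N,d\}$. The empirical risk minimiser over $\mathcal A_{d,k}$, trained on $N$ compressed examples, has expected risk at most*
$$
\inf_{g\in\mathcal G_d}E[g]+C\mathcal R_k+Ck\sqrt{\frac{\log(2+\Lambda N)}N}.
$$

The projection dimension needed for a given accuracy does not depend on $\Lambda$, and the sample size depends on it only logarithmically.

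*Proof of Corollary 17.* The expected risk is at most $\inf_gE[g]+\mathcal C_k(\mathcal G_d)+2\mathcal R_N(\mathcal A_{d,k})$. Up to scale, each $L\in\mathcal L_k$ equals $JM$, with $J$ an isometry and $M$ symmetric with spectrum in $[1,2]$. For a fixed $M$, the resulting class has complexity at most $\mathcal R_N\le\mathcal R_k$. The matrices $M$ have an operator-norm net of mesh $1/(1+\Lambda N)$ and size at most $(C(1+\Lambda N))^{k^2}$. Passing to this net changes function values by at most $2/N$. Now apply Remark 1(iii) and Theorem 6. $\square$

Unlike Theorem 6, this last result does need some regularity.

**Proposition 18.** *For every $d\ge4$ there is a rotation-invariant class of classifiers on the unit sphere, of VC dimension at most 3, with the following property. For all $k\le d-3$ and all $N$, every learner that sees only $R$ and compressed examples has expected error at least $1/3$ on some realisable distribution.*

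*Proof.* Let $p_j(t)=(\sqrt{1-t^2},\,t\cos2^{-j},\,t\sin2^{-j},0,\dots,0)$. For each $m\ge3$ and $S\subseteq\{1,\dots,m\}$, choose $t_{m,S}$ within $1/m$ of $1/2$. Do so in such a way that the distances $\|p_i(t_{m,S})-p_j(t_{m,S})\|$ are distinct over all $(m,S,i<j)$. This excludes only countably many values at each step.

Take the indicators of the sets $\{p_j(t_{m,S}):j\in S\}$ and all their rotations. Three positive points determine $(m,S)$ and their own indices. They are linearly independent, so they determine the classifier. Hence no four points are shattered.

Now draw $S$ uniformly and $U$ from Haar measure. Let the inputs be $Up_j(t_{m,S})$, with $j$ uniform in $\{1,\dots,m\}$ and label $\mathbb 1(j\in S)$. The projected inputs depend on $t=t_{m,S}$ and $U$ only through $RU_3\,\mathrm{diag}(\sqrt{1-t^2},t,t)$, where $U_3$ consists of the first three columns of $U$. Since $k+3\le d$, this matrix has a density given $R$. Its joint law with $R$ is therefore continuous in $t$ in total variation.

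As $m\to\infty$, we may thus replace every $t_{m,S}$ by $1/2$ at vanishing cost. The label of an unseen index is then independent of all observations. The expected error is at least $\frac12(1-N/m)-o(1)$. $\square$

## Conclusions

For rotation-invariant classes, compressibility by random projection is a consequence of dimension-free generalisation. The projection dimension required is at most a constant times the sample size at which the Rademacher bound reaches comparable accuracy. Margins and low-dimensional subspaces turn out to be two parts of a single structure. Given uniform convergence in each fixed dimension, that structure is both necessary and sufficient.

The characterisation concerns guarantees that hold for all distributions. It does not classify the favourable properties that an individual distribution may have. Our constants are large, and the subspace comes from a fixed point theorem. A distribution-dependent characterisation and an efficient construction of the subspace remain open.

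## References

Abbe, E., and Boix-Adserà, E. 2022. On the non-universality of deep learning: Quantifying the cost of symmetry. In *NeurIPS*.

Alon, N.; Ben-David, S.; Cesa-Bianchi, N.; and Haussler, D. 1997. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44(4).

Arriaga, R. I., and Vempala, S. 2006. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning* 63(2).

Awerbuch, B., and Kleinberg, R. 2004. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *STOC*.

Balcan, M.-F.; Blum, A.; and Vempala, S. 2006. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning* 65(1).

Bartlett, P. L., and Mendelson, S. 2002. Rademacher and Gaussian complexities: Risk bounds and structural results. *J. Machine Learning Research* 3.

Batson, J.; Spielman, D. A.; and Srivastava, N. 2012. Twice-Ramanujan sparsifiers. *SIAM J. Computing* 41(6).

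Davidson, K. R., and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.

Forster, J. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Computer and System Sciences* 65(4).

Goldberg, P. W., and Jerrum, M. R. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Johnson, W. B., and Lindenstrauss, J. 1984. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26.

Kabán, A. 2019. Dimension-free error bounds from random projections. In *AAAI*.

Kabán, A., and Durrant, R. J. 2020. Structure from randomness in halfspace learning with the zero-one loss. *J. Artificial Intelligence Research*.

Kabán, A., and Reeve, H. 2024. Structure discovery in PAC-learning by random projections. *Machine Learning*.

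Lewis, D. R. 1978. Finite dimensional subspaces of $L_p$. *Studia Mathematica* 63.

Li, Z.; Zhang, Y.; and Arora, S. 2021. Why are convolutional nets more sample-efficient than fully-connected nets? In *ICLR*.

Littlestone, N., and Warmuth, M. K. 1986. Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Ng, A. Y. 2004. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *ICML*.

Palias, E., and Kabán, A. 2023. Compressive Mahalanobis metric learning adapts to intrinsic dimension. arXiv:2309.05751.

Reeve, H. W. J., and Kabán, A. 2021. Statistical optimality conditions for compressive ensembles. arXiv:2106.01092.

Sarlós, T. 2006. Improved approximation algorithms for large matrices via random projections. In *FOCS*.

Sato, A., and Yamada, K. 1995. Generalized learning vector quantization. In *NIPS*.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
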